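# On the Gain from Overlapping Windows in an Abstracted Nanopore Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the abstracted nanopore channel of Hulett, Chandak and Wootters, a window of $k$ bases slides along a DNA strand, and a balanced mapping $f$ converts each window into one of $b$ current levels. A code that uses only disjoint windows stores $\log b$ bits per $k$ bases. We ask how many more bits the overlapping windows are guaranteed to supply, whatever $f$ is, and for which $b$ they can be worthless. We show that this gain is always $O((\log k\log^*k)^2)$, and that the worst-case capacity is $\Theta(\log(bk)/k)$ for every power of two $2\le b\le4^k$. On the other hand, the gain tends to infinity with $k$ whenever $(\log b)/k$ converges to a non-integer, and it is zero exactly when $b\in\{1,2^k,4^k\}$.

## 1 Introduction

A nanopore sequencer measures a current that depends on $k$ consecutive bases, so every base affects $k$ readings. Hulett, Chandak and Wootters [5] isolated this feature in a deterministic model, described by a mapping $f$ from $k$-mers to $b$ current levels. The mapping is *balanced* if all levels are used equally often.

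One code works for every balanced $f$: control every $k$-th reading and ignore the others. Its rate is $(\log b)/k$. Both coding schemes of [5] improve on it by using readings whose windows overlap. This suggests a question about the model itself.

*How much are the overlapping readings guaranteed to be worth, and for which numbers of levels can a pore make them worthless?*

We measure their worth by the *guaranteed gain*
$$\Gamma(k,b)=k\min_fC_f-\log b,$$
where $C_f$ is the capacity and $f$ ranges over balanced mappings. The bounds of [5] are $\min_fC_f\ge(\log b)/k$, and $\min_fC_f\le1$ for $b\le2^k$. For two levels they place $\Gamma$ anywhere between $0$ and $k-1$. The computation in [5] for $k=2$ gives gains of about $0.92,\ 0,\ 0.54,\ 0$ at $b=2,4,8,16$, which led its authors to suspect "bumpiness" in the worst case.

**Contributions.** Throughout, $b\le 4^k$ is a power of two.

1. In Section 4.1, we show that $\Gamma(k,b)=O((\log k\log^*k)^2)$, uniformly in $b$. On the worst pore, the $k-1$ ignored readings together are therefore worth only polylogarithmically many bits.
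2. In Section 4.2, we determine the order of the worst-case capacity: $\min_fC_f=\Theta(\log(bk)/k)$ for all $b\ge2$. It is $(1+o(1))(\log b)/k$ when $b$ is superpolynomial in $k$. For $2\le b\le k^{1-\delta}$, with $\delta>0$ fixed, the gain is $\Theta(\log k)$.
3. In Section 5, we locate the bumps. If $k\to\infty$ and $(\log b)/k\to\alpha\notin\{0,1,2\}$, then $\Gamma(k,b)\to\infty$. For every $k$, the gain vanishes exactly at $b=1,2^k,4^k$.

Apart from the last statement, these results concern long windows and give no useful numbers at $k=6$.

### 1.1 Related Work

The closest work is [5], and we know of no later improvement to its worst-case bounds. Other theoretical work on nanopore channels treats noise, duplications or deletions, for example [10, 11, 17].

In symbolic dynamics, $C_f$ is the entropy of the image of a sliding block code. Marker constructions are known to produce factors with prescribed or nearly prescribed entropy [8, 12]. Our problem also requires a single window of a given length to see almost all the information in the factor, and its reading to be exactly uniform. We use locally consistent parsing, which goes back to Cole and Vishkin [4] and Mehlhorn, Sundar and Uhrig [13]. Our version is a variant of that of Birenzwige, Golan and Porat [2]. Local symmetry breaking generally costs a factor of $\log^*$ [1, 9], and Section 4.2 is designed to keep that factor out of the capacity.

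Arithmetic restrictions on a single sliding block code are classical [3, 7]. In particular, the characterization of zero gain also follows from Lind's theorem (Remark 10). That argument does not exclude a bounded gain as $k$ grows, which is the main task of Section 5.

## 2 Abstract Model and Guaranteed Gain

Let $\Sigma=\{\mathsf A,\mathsf C,\mathsf G,\mathsf T\}$. Logarithms are binary unless marked, and probabilities of strings refer to independent uniform letters. Implied constants in Sections 3 and 4 are absolute unless a parameter is fixed, and in the proofs there we may assume that $k$ is large.

**Definition 1** ([5]). For a mapping $g$ on $\Sigma^k$, the *readout* $g^*(x)$ of a strand $x$ is the sequence of values of $g$ on the length-$k$ windows of $x$. With $N_g(n)=|g^*(\Sigma^n)|$, the *capacity* is $C_g=\lim_n\frac1n\log N_g(n)$.

Concatenating strands gives $N_g(n+n')\ge N_g(n)N_g(n')$, and hence
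$$N_g(n)\le2^{C_gn}\qquad(n\ge k).\tag{1}$$

**Definition 2.** Let $\Gamma(k,b)=k\min_fC_f-\log b$, where $f:\Sigma^k\to\{0,\dots,b-1\}$ ranges over the mappings that take each value $4^k/b$ times.

By (1) and $C_f\le2$, we have $0\le\Gamma(k,b)\le2k-\log b$.

## 3 Balancing and Parsing

Our first lemma reduces the problem to finding a mapping with no likely value.

**Lemma 1.** *If every value of a mapping $g$ on $\Sigma^k$ has probability at most $1/(32kb)$, then some balanced $f$ with $b$ levels has $C_f\le C_g+O(\log k/k)$.*

*Proof.* Let $s=\lceil\log_4 2k\rceil$. Let $S$ be the set of $k$-mers that begin with $\mathsf A^{s-1}\mathsf C$ and contain no other copy of this word. The word cannot overlap itself, so
$$\Pr[S]\ge4^{-s}(1-k4^{-s})\ge1/(16k).$$
Every fiber of $g$ therefore has at most $|S|/(2b)$ elements.

Assign the sets $g^{-1}(y)\setminus S$ one at a time, each to a currently least loaded level. That level has load at most $(4^k-|S|)/b$ beforehand. So at the end every level has room for at least $|S|/(2b)$ more $k$-mers. Now list $S$ fiber by fiber, and use the list to fill the levels in order. The resulting $f$ is balanced, and each set $g^{-1}(y)\cap S$ meets at most two levels.

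Thus $f^*(x)$ is determined by $g^*(x)$, the positions of the windows that lie in $S$, and one bit for each such window. These positions are more than $k-s$ apart, so the extra data cost $O(\log k/k)$ bits per base. ∎

Next we describe a hierarchy of blocks on which overlapping windows agree. We extend every finite strand by two infinite tails, each containing no stretch of $2k$ letters with a period below $k$.

Initially each letter is a *node*. Nodes are merged by deleting the boundaries between them, and the merged nodes are the *children* of the new one. The *type* of a node consists of its string and the step at which each of its internal boundaries was deleted. In phase $i=1,\dots,\lfloor\log k\rfloor$, a node is *short* if its length is below $2^i$. The phase repeats the following two steps six times.

- Merge each maximal sequence of two or more consecutive short nodes of equal type into a *run*.
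- Choose a maximal matching among adjacent short nodes, and merge each matched couple into a *pair*.

After the first step, adjacent short nodes have different types. We choose the matching by the Cole–Vishkin rule [4]: on an oriented path properly colored with $N$ colors, a maximal matching can be selected by deciding each edge from its colored neighborhood of radius $O(\log^*N)$. The colors here are the types of short nodes, so $\log^*N=O(\log^*k)$.

**Lemma 2.** *There are integers $R_i=c\,2^i\log^*k$, with $c$ constant, and $Q=2^{O(\log k\log^*k)}$ such that:*

1. *After phase $i$, no two adjacent nodes are both shorter than $2^i$. Hence, throughout phase $i$, an interval of length $n$ meets $O(n/2^i+1)$ nodes.*
2. *After phase $i$, every node of length at least $2^{i+1}$ has a period below $2^i$.*
3. *The history of the boundary at $t$ through phase $i$ is a fixed function of $x_{[t-R_i,t+R_i)}$.*
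4. *At most $Q4^m$ types of length $m$ can occur.*

*Proof.* (1) We use induction on $i$, the case $i=0$ being trivial. Suppose two adjacent nodes are short after phase $i$. Their union is shorter than $4\cdot2^{i-1}$, so it contained at most seven nodes when the phase began. Hence at most five boundaries inside it were deleted during the phase. But in each of the six matching steps, the two nodes at the surviving boundary were short and not matched together. By maximality one of them was matched to its other neighbor, which deleted a boundary inside the union. This is a contradiction.

(2) Pairs are shorter than $2^{i+1}$, and the children of a run are short.

(3) A step of phase $i$ consults letters and earlier histories within distance $O(2^i\log^*k)$. Sum these distances over the steps.

(4) Fix the string of the node and the step that creates it, and go through the $O(\log k)$ earlier steps. In a step of phase $i$, the string determines the fate of each boundary at distance at least $R_i$ from its ends. By (1), only $O(\log^*k)$ other boundaries are still present. ∎

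## 4 Bounding the Gain

### 4.1 "Tree" Mappings

We give each node of length $m$ a label that carries about $hm$ bits and includes the labels of its children. A window reports the labels that it can compute. Overlapping windows then report parts of the same data, and each window loses information only near its ends.

**Theorem 3.** *For all $k\ge2$ and all powers of two $b\le4^k$, we have $\Gamma(k,b)=O((\log k\log^*k)^2)$.*

*Proof.* Put $M=Qk^{20}$. Fix $h$ with $2(\log M)/k\le h\le2$, and let $\lambda=2^h$. Let $\ell=2^{i_0}$ be the least power of two with $\lambda^\ell\ge M$. Then $\lambda^\ell<M^2$ and $\ell<k$.

Call the nodes present at the end of phase $i_0$ *base nodes*, and those created afterwards *later nodes*. A base node shorter than $\ell$ is *tiny*. No two tiny nodes are adjacent, so later nodes, and the children of later runs, have length at least $\ell$.

*Labels.* The label of a base node is its length. The label of a later node records its length $m$, the step that creates it, and the labels of its children. A later pair also receives an index, as follows. List all possible types that share its recorded data, and cut the list into groups of size $\lceil M(4/\lambda)^m\rceil$, the last possibly smaller. The index is the number of the group containing its type.

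We claim that
$$\text{the strings that can carry a given label of length $m$ have total probability at most }M^4\lambda^{-m}.\tag{2}$$
For a later pair, the probability is at most $2M\lambda^{-m}$. For a later run with children of length $p$, it is at most $M^4\lambda^{-p}4^{p-m}\le M^4\lambda^{-m}$, by induction. A base node either has $m<2\ell$, in which case (2) is trivial, or has a period below $\ell$, an event of probability at most $4^{\ell-m}\le\lambda^{\ell-m}$. The same bound applies to substrings of base nodes.

*Counting labels.* For $m\ge\ell$ and $e\in\{0,1,2\}$, let $n_e(m)$ count the labels of nodes of length $m$ that have a tiny base node at no more than $e$ of their two ends. Put $n_{-1}=0$. Removing a tiny child from a pair lowers the number of such ends by one. Therefore
$$n_e(m)\le1+k\sum_{p\le m-\ell}n_2(p)+k\sum_pn_2(p)n_2(m-p)+2k\sum_{p<\ell}n_{e-1}(m-p)+\frac{Q\lambda^m}{M}.$$
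In each sum $1\le p<k$, and all arguments lie in $[\ell,m)$. The factors $k$ bound the number of steps. The first four terms count base nodes, runs, the recorded data of pairs without a tiny child, and the recorded data of pairs with one. The last term bounds the additional groups, by Lemma 2(4).

Let $\epsilon=k^{-20}=Q/M$, so that $\lambda^{-\ell}\le\epsilon$. Induction on $m$ gives $n_e(m)\le k^{3e+3}\epsilon\lambda^m$. Indeed, after division by $\epsilon\lambda^m$, the five terms are at most $1,\ 1,\ 1,\ 2k^{3e+2},\ 1$. In particular there are at most $\lambda^m$ labels of length $m$. This also holds for tiny nodes.

*The mapping.* Place the window on $[0,k)$, and let $W_i=[R_i,k-R_i)$, which may be empty. A base node is *visible* if it lies in $W_{i_0}$. A later node created in phase $i$ is *visible* if it lies in $W_i$. Labeled descendants of visible nodes are visible. Let $g(w)$ list the positions and labels of the visible nodes. By Lemma 2(3), this depends only on the window $w$.

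Call the nodes present after the last phase *final*. A strand of length $n$ meets $O(n/k+1)$ final nodes, of total length $n+O(k)$. Their positions and labels determine its readout, so
$$C_g\le h+O(\log k/k).\tag{3}$$

*No value is likely.* The window is tiled by its maximal visible nodes and by its intersections with invisible base nodes. There are $O(\log^*k)$ such intersections and $O(1)$ visible final nodes. Every other maximal visible node $v$ has an invisible parent, created in some phase $i$. There are two cases.

- If $v\not\subseteq W_i$, then $v$ meets $[0,k)\setminus W_i$. By Lemma 2(1), there are $O(\log^*k)$ such nodes per step.
- If $v\subseteq W_i$, its parent crosses an end of $W_i$. There are at most two such parents per step. For each, we combine its children inside $W_i$ into one tile. The string on this tile is a power of the string of its first child.

This leaves $D=O(\log k\log^*k)$ tiles. There are $k^{O(D)}$ ways to specify their endpoints, their kinds, and their first visible nodes. Fix these choices and the value of $g$. By (2), the string on a tile of length $m$ is confined to a set of probability at most $M^4\lambda^{-m}$. The tiles are disjoint, so every value of $g$ has probability at most
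$$k^{O(D)}M^{4D}\lambda^{-k}\le2^{\Delta-hk}.$$
Here $\Delta=O((\log k\log^*k)^2)$ does not depend on $h$, and we may take $\Delta\ge2\log M$.

Set $h=(\log(32kb)+\Delta)/k$. If $h\le2$, Lemma 1 and (3) give $\Gamma\le\Delta+O(\log k)$. If $h>2$, the same bound follows from $\Gamma\le2k-\log b$. ∎

### 4.2 "Clock" Mappings

When $b$ is small, we cannot afford $\log k$ bits for the position of each boundary. Instead, each marker reveals its position only modulo a small prime. The Chinese remainder theorem combines the residues of several markers into a position on which all windows agree.

**Theorem 4.** *For all $k\ge2$ and all powers of two $2\le b\le4^k$,*
$$\log(k/b)-\log\log k-1\ \le\ \Gamma(k,b)\ \le\ O\big(\sqrt{\log k\cdot\log(bk)}\big),$$
*and $\min_fC_f=\Theta(\log(bk)/k)$, the minimum being over balanced mappings.*

*Proof.* The lower bound is the Morse–Hedlund argument [15]. If there were equally many readouts of lengths $m$ and $m+1$, then any $m$ consecutive readings would determine the next one, and $C_f$ would be zero. Hence $N_f(m+k-1)\ge m+1$, and (1) gives
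$$C_f\ge\frac{\log(m+1)}{m+k-1}.$$
Taking $m=\lceil k/\log k\rceil$ gives the stated lower bound. Taking $m=k$, and using $C_f\ge(\log b)/k$, gives $C_f\ge\log(bk)/(3k)$. It remains to prove the upper bound on $\Gamma$.

Let $j=\log(32kb)$. By Theorem 3 we may assume $j\le\log^4k$. Let $r=\lceil\sqrt{\log k}\rceil$, and let $\ell$ be the largest power of two not exceeding $\epsilon k/\sqrt j$, for a small constant $\epsilon$ chosen below. The *markers* are the left endpoints of the nodes of length at least $\ell$ after phase $\log\ell$. They are at least $\ell$ apart.

Call a window *generic* if its substrings of length $\ell$ are distinct. Non-generic windows have total probability at most $k^24^{-\ell}\le2^{-j}$. By Lemma 2(2), no node has $2\ell$ letters inside a generic window. By Lemma 2(1), every interval of length $3\ell$ in such a window then contains a marker.

*Primes.* Join two markers if they are within distance $3r\ell$, and color each marker by the $\ell$ letters starting at it. This graph has degree at most $6r$. Linial [9] gives a rule that turns a proper $N$-coloring of a graph of degree at most $d$ into a proper $O(d^2\log N)$-coloring, each vertex consulting only its own color and those of its neighbors. Apply it twice, using a default color at any vertex that shares its color with a neighbor. This leaves $O(\log^2k)$ colors.

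Let $z=\ell^{1/r}=2^{\Theta(r)}$. By the prime number theorem, we can identify the colors with distinct primes in $(z/2,z]$. Write $p_t$ for the prime of the marker $t$.

*Ticks.* A marker $t$ is *active* if it and its $r-1$ predecessors lie in $[t-3r\ell,t]$ and have distinct primes. Its *tick* is then the least $\tau\ge t$ such that
$$\tau\equiv s\pmod{p_s}\quad\text{for each of these $r$ markers }s.$$
The product of the primes lies in $(2^{-r}\ell,\ell]$, so $\tau<t+\ell$.

For a suitable $R=O(r\ell)$, whether $\tau$ is a tick depends only on $x_{[\tau-R,\tau+R)}$, and every marker of a generic window that lies in $[R,k-R)$ is active. In a generic window, every subinterval of $[R,k-R)$ of length $4\ell$ thus contains a tick.

To count tick patterns, divide a strand into cells of length $\ell$. For each cell, record whether it has a marker. If it does, record the marker's prime, its residue modulo that prime, and whether it is active. These data determine the congruences of each active marker. Its tick is one of at most $2^{r+1}$ solutions in its own cell and the next. So the ticks of any strand, generic or not, are described by $O(r)$ bits per cell.

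*The mapping.* Choose $\epsilon$ so that $L=2R+8\ell\le k/2$, and put $h=j/(k-L)$. Between consecutive ticks at distance $d\le4\ell$, *keep* the first $\lceil hd/2\rceil$ letters. Let $g(w)$ consist of the ticks in $[R,k-R)$ and the letters kept between them. Counting tick patterns and kept letters gives $C_g\le h+O(r/\ell)$, so
$$kC_g\le j+O(jr\ell/k+kr/\ell)=j+O(r\sqrt j).$$

A value of $g$ taken by some generic window prescribes at least $h(k-L)/2=j/2$ letters at known positions. Any other value is taken only by non-generic windows. In both cases its probability is at most $2^{-j}$, and Lemma 1 completes the proof. ∎

## 5 Locating the Bumps

A pore that reports zero, one or two fixed bits of each base has no gain. We now show that no other limiting rate admits even a bounded gain.

**Theorem 5.** *Let $k\to\infty$, with $b\le 4^k$ a power of two and $(\log b)/k\to\alpha\notin\{0,1,2\}$. Then $\Gamma(k,b)\to\infty$.*

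The idea is to cut the strand and count the ways of completing the readout, given the readings on the two sides. If the gain is bounded, then in a suitable limit this count is finite, and each unread base inserted at the cut multiplies it by exactly $2^\alpha$. The count must remain an integer.

We use the standard theory of measurable partitions [16]. All $\sigma$-algebras are taken modulo null sets, and $\mathcal B(x)$ denotes the atom of $x$. Let $\imath(\mathcal B'\mid\mathcal B)(x)$ be minus the logarithm of the conditional probability of $\mathcal B'(x)$ given $\mathcal B$. It obeys the chain rule, and its mean is $H(\mathcal B'\mid\mathcal B)$.

Let $X=(X_t)_{t\in\mathbb Z}$ be a sequence of independent uniform letters, generating $\mathcal X$. Write $\mathcal X_{<t}$ and $\mathcal X_{\ge t}$ for the $\sigma$-algebras of its two halves. Put
$$J_n(\mathcal B)=2n-\imath(X_{[0,n)}\mid\mathcal B),\qquad\text{so that}\qquad\mathbb EJ_n(\mathcal B)=I(X_{[0,n)};\mathcal B).$$

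Since $y\le2^y$, any random variable $D$ with $\mathbb E2^{-D}\le1$ has $\|D\|_1\le\mathbb ED+2$. Applying this to $D=J_n(\mathcal B')-J_n(\mathcal B)$, where $\mathcal B\subseteq\mathcal B'$, gives
$$\|J_n(\mathcal B)-a\|_1\le K\ \text{ and }\ \mathbb EJ_n(\mathcal B')\le a\quad\Longrightarrow\quad\|J_n(\mathcal B')-a\|_1\le2K+2.\tag{4}$$

For the next three lemmas, assume that we have a sequence of balanced mappings with $k\to\infty$, with $(\log b)/k\to\alpha$, and with $\gamma=kC_f-\log b$ bounded.

### 5.1 Passing to a Limit

**Lemma 6.** *On some standard probability space with an invertible measure-preserving map $T$, there are a copy of $X$ with $X_t=X_0\circ T^t$, an invariant $\sigma$-algebra $\mathcal Y$, and sub-$\sigma$-algebras $\mathcal A^\pm_t=T^{-t}\mathcal A_0^\pm$ of $\mathcal Y$, with $\mathcal A^-_t$ increasing and $\mathcal A^+_t$ decreasing in $t$, such that:*

*(a) for $s\le t$, the $\sigma$-algebras $\mathcal A_t^-\vee\mathcal X_{<t}$ and $\mathcal A_s^+\vee\mathcal X_{\ge s}$ are independent given $X_{[s,t)}$;*

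*(b) $\mathbb EJ_n(\mathcal Y)\le\alpha n$ for all $n$;*

*(c) $J_n(\mathcal A_0^+)-\alpha n$ and $J_n(\mathcal A_n^-)-\alpha n$ are bounded in $L^1$, uniformly in $n$.*

*Proof.* First fix one mapping $f$. Let $\mathcal Y$ be generated by all readings of $X$. Let $\mathcal A_t^-$ and $\mathcal A_t^+$ be generated by the readings of windows inside $(-\infty,t)$ and $[t,\infty)$, respectively. Then (a) is clear.

By independence of the letters and (1),
$$m\,\mathbb EJ_n(\mathcal Y)\le\mathbb EJ_{mn}(\mathcal Y)\le H(\mathcal Y\mid\mathcal X_{<0}\vee\mathcal X_{\ge mn})\le C_f(mn+2k).$$
Letting $m\to\infty$ gives (b), with $C_f$ in place of $\alpha$.

Now let $n\le k$. Put $U=X_{[0,n)}$ and $V=f^*(X_{[0,n+k)})$, and let $V'$ be the last reading in $V$. It is uniform and independent of $U$. Hence
$$J_n(V)-C_fn=\gamma-D-\imath(V\mid U,V'),\qquad\text{where }D=C_f(n+k)-\imath(V).$$

The entropy of a reading given its $t$ predecessors is non-increasing in $t$. Its sum over $1\le t\le k$ is at least $\log b$, because readings $k$ apart are independent. So $H(V)\ge(1+n/k)\log b$, and $\mathbb ED\le2\gamma$. By (1), $\mathbb E2^{-D}\le1$, and therefore $\|D\|_1\le2\gamma+2$. Also
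$$H(V\mid U,V')=H(V\mid X_{[n-k,n)},V')\le H\big(f^*(X_{[n-k,n+k)})\big)-2\log b\le2\gamma.$$
Thus $\|J_n(V)-C_fn\|_1\le5\gamma+2$, and (4) gives $\|J_n(\mathcal A_0^+)-C_fn\|_1\le10\gamma+6$. The bound for $\mathcal A_n^-$ is symmetric.

To pass to the limit, let $\pi$ and $\pi_t^\pm$ be the conditional laws of $X$ given $\mathcal Y$ and $\mathcal A_t^\pm$. The tuple $(X,\pi,(\pi_t^-)_t,(\pi_t^+)_t)$ has a shift-invariant law on a compact metric space that does not depend on $f$. Take a weak subsequential limit of these laws. In the limit, set $\mathcal A_t^-=\sigma(\pi_s^-:s\le t)$ and $\mathcal A_t^+=\sigma(\pi_s^+:s\ge t)$, and let $\mathcal Y$ be generated by $\pi$ and all the $\pi_t^\pm$.

Property (a) can be expressed by identities between expectations of continuous functions. So can the assertion that $\pi$ and $\pi_t^\pm$ are the conditional laws of $X$ given these $\sigma$-algebras. Both therefore survive in the limit. So do (b) and (c), because for a conditional law $\nu$, the sums $\sum_{w\in\Sigma^n}\nu[w]\log(4^n\nu[w])$ and $\sum_{w\in\Sigma^n}\nu[w]\,|\log(4^n\nu[w])-a|$ are continuous in $(\nu,a)$. ∎

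The limiting $\mathcal Y$ need not be determined by $X$, since it can retain information from letters that have escaped to infinity. The next lemma repairs this.

**Lemma 7.** *There is an invariant $\mathcal Z\subseteq\mathcal X$ such that (b) and (c) hold with $\mathcal Y,\mathcal A_t^-,\mathcal A_t^+$ replaced by*
$$\mathcal Z,\qquad\mathcal L_t=\mathcal Z\cap\mathcal X_{<t},\qquad\mathcal R_t=\mathcal Z\cap\mathcal X_{\ge t}.$$
*Moreover,*
$$\bigcap_m(\mathcal Z\vee\mathcal X_{<-m})=\mathcal Z=\bigcap_m(\mathcal Z\vee\mathcal X_{\ge m}).\tag{5}$$

*Proof.* For invariant $\mathcal B$, let $\rho(\mathcal B)=\lim_n\mathbb EJ_n(\mathcal B)/n$. The chain rule and martingale convergence give
$$\mathbb EJ_n(\mathcal B\vee\mathcal X_{<0})=n\rho(\mathcal B)=\mathbb EJ_n(\mathcal B\vee\mathcal X_{\ge n}).\tag{6}$$
So if $\mathcal B\subseteq\mathcal B'$ are invariant and have equal $\rho$, then $X$ has the same conditional law given $\mathcal B\vee\mathcal X_{<t}$ as given $\mathcal B'\vee\mathcal X_{<t}$. The same holds with $\mathcal X_{\ge t}$.

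Let $\mathcal A^\pm=\bigvee_t\mathcal A_t^\pm$ and $\mathcal F=\mathcal Y\vee\mathcal X_{<0}$. By (b) and (c), $\rho(\mathcal A^\pm)=\rho(\mathcal Y)=\alpha$. Hence $\mathbb EJ_n(\mathcal F)=\alpha n$, and the conditional law of $X$ given $\mathcal F$ is measurable for both $\mathcal X\vee\mathcal A^-$ and $\mathcal X\vee\mathcal A^+$. Letting $s\to-\infty$ and $t\to\infty$ in (a) shows that these two $\sigma$-algebras are independent given $\mathcal X$. That conditional law is therefore $\mathcal X$-measurable.

It follows that the orthogonal projection $\mathbb E[\,\cdot\mid\mathcal F]$ preserves $L^2(\mathcal X)$, and so commutes with $\mathbb E[\,\cdot\mid\mathcal X]$. Thus the invariant $\sigma$-algebra
$$\mathcal Z_0=\sigma\big(\mathbb E[\zeta\mid\mathcal X]:\zeta\in L^\infty(\mathcal Y)\big)$$
lies in $\mathcal F\cap\mathcal X$. So does $\mathcal Z=\bigcap_m(\mathcal Z_0\vee\mathcal X_{<-m})$, which gives (b).

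For $\zeta\in L^\infty(\mathcal A_n^-)$, the function $\mathbb E[\zeta\mid\mathcal X]$ is $\mathcal X_{<n}$-measurable by (a), and hence $\mathcal L_n$-measurable. So $\mathcal A_n^-$ and $\mathcal X$ are independent given $\mathcal L_n$, and $J_n(\mathcal L_n)=J_n(\mathcal L_n\vee\mathcal A_n^-)$. Since $\mathcal L_n\vee\mathcal A_n^-\subseteq\mathcal F$, (4) gives (c) for $\mathcal L_n$. The same argument applies to $\mathcal R_0$.

Finally, (5) is the relative form of the Rokhlin–Sinai tail argument. By definition, $\mathcal Z\vee\mathcal X_{<t}=\mathcal Z_0\vee\mathcal X_{<t}$ for all $t$. This gives the first equality, and also $\rho(\mathcal Z)=\rho(\mathcal Z_0)$. By the consequence of (6), $\mathcal Z\vee\mathcal X_{\ge t}=\mathcal Z_0\vee\mathcal X_{\ge t}$, since both lie in $\mathcal X$. So $\mathcal Z\subseteq\bigcap_m(\mathcal Z_0\vee\mathcal X_{\ge m})$. The mirror argument gives the reverse inclusion, and the second equality follows. ∎

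### 5.2 Counting Completions

**Lemma 8.** *We have $2^\alpha\in\{1,2,4\}$.*

*Proof.* We now work on $\Sigma^{\mathbb Z}$. Let
$$\mathcal C_t=\mathcal L_t\vee\mathcal R_t,\qquad\mathcal B_n=\mathcal L_0\vee\mathcal R_n,\qquad\theta_n=\imath(\mathcal Z\mid\mathcal B_n).$$
By Lemma 7 and independence of the two halves, $I(X_{[-n,n)};\mathcal C_0)\ge2\alpha n-O(1)$, while $I(X_{[-n,n)};\mathcal Z)\le2\alpha n$. So $I(X_{[-n,n)};\mathcal Z\mid\mathcal C_0)$ is bounded. As $\mathcal Z\subseteq\mathcal X$, letting $n\to\infty$ gives $\mathbb E\theta_0=H(\mathcal Z\mid\mathcal C_0)<\infty$.

*Step 1: completions are equally likely.* By the chain rule,
$$\imath(\mathcal L_n\mid\mathcal L_0)=J_n(\mathcal L_n)+\imath(\mathcal L_n\mid\mathcal L_0,X_{[0,n)}).$$
The last term is nonnegative, with mean $H(\mathcal L_n\mid\mathcal L_0\vee\mathcal X_{\ge0})\le\mathbb E\theta_0$. So the $\mathcal L_0$-measurable functions $S_n=\imath(\mathcal L_0\mid\mathcal L_{-n})-\alpha n$ are bounded in $L^1$. They satisfy $S_{n+1}\circ T=S_n+\phi$, where $\phi=\imath(\mathcal L_1\mid\mathcal L_0)-\alpha$.

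Such a $\phi$ is a coboundary (compare [14]). We include the argument because we need one-sided measurability. The averages $U_N=\frac1N\sum_{n=1}^NS_n$ satisfy $U_N\circ T-U_N\to\phi$ in $L^1$. By Komlós's theorem [6], every $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely to an integrable function. Applying this to $-U_N$, and then arguing in mirror image, we obtain an $\mathcal L_0$-measurable $u$ and an $\mathcal R_0$-measurable $v$ with
$$\imath(\mathcal L_1\mid\mathcal L_0)=\alpha+u-u\circ T,\qquad\imath(\mathcal R_0\mid\mathcal R_1)=\alpha+v\circ T-v.$$

The chain rule and independence also give
$$\theta_1=\imath(\mathcal L_1\mid\mathcal L_0)+\theta_0\circ T,\qquad\theta_n=\imath(\mathcal R_0\mid\mathcal R_n)+\theta_0.$$
Comparing these at $n=1$ shows that $\theta_0-u-v$ is invariant. It is constant by ergodicity, and we absorb the constant into $u$. Then
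$$\theta_n=\alpha n+u+v\circ T^n\qquad(n\ge0).\tag{7}$$
In particular, $\theta_n$ is finite and $\mathcal B_n$-measurable. So almost every $\mathcal B_n$-atom consists of exactly $2^{\theta_n}$ equally likely $\mathcal Z$-atoms.

*Step 2: $\lambda=2^\alpha$ is an integer.* The functions $u$ and $v\circ T^n$ are independent. Hence $G_n=2^{u+v\circ T^n}$ has the same law as the positive integer $G_0=2^{\theta_0}$. Choose a value $G$ that $G_0$ takes with positive probability. By (7), $G\lambda^n$ is an integer for every $n\ge0$. Thus $\lambda$ is rational, and its denominator is $1$. As $0\le\alpha\le2$, it remains to exclude $\lambda=3$.

*Step 3: $\lambda\ne3$.* We will find a boundedly sized union of $\mathcal Z$-atoms whose conditional probability given $\mathcal B_n$ is a multiple of $4^{-n}$. We discard a null set, closed under shifts and under changes of finitely many letters, outside which the almost sure statements in this proof hold.

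By (5), $\mathcal L_0\vee\mathcal X_{<-m}$ decreases to $\mathcal L_0$, and $\mathcal R_0\vee\mathcal X_{\ge m}$ decreases to $\mathcal R_0$. By independence, their join decreases to $\mathcal C_0$. Let $E$ be the event that every $\mathcal Z$-atom in $\mathcal C_0(x)$ contains a sequence agreeing with $x$ outside $[-m,m)$. Each of these finitely many atoms has positive probability given $\mathcal C_0$. By reverse martingale convergence, we can therefore fix $m$ with $\Pr[E]>2/3$.

For $a\in\Sigma^{2m}$, let $E_a$ be the event that writing $a$ on $[-m,m)$ leaves the $\mathcal C_0$-atom unchanged. Let $E'$ and $E_a'$ be the translates of these events to position $n$. Approximating these finitely many events by cylinder sets shows that, with probability tending to $1$ as $n\to\infty$:

- no rewriting of $[n-m,n+m)$ affects whether $x$ belongs to $E$ or to any $E_a$;
- no rewriting of $[-m,m)$ affects whether $x$ belongs to $E'$ or to any $E'_a$.

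For large $n$, choose such an $x$ in $E\cap E'$. Let $x^{a,a'}$ be $x$ with $a$ written on $[-m,m)$ and $a'$ written on $[n-m,n+m)$. Define
$$\Omega=\bigcup_{a,a':\ x\in E_a\cap E'_{a'}}\mathcal Z(x^{a,a'}).$$
For fixed $a'$, the atoms in this union make up one whole $\mathcal C_0$-atom. For fixed $a$, they make up one whole $\mathcal C_n$-atom. All of them lie in $\mathcal B_n(x)$, since $\mathcal B_n\subseteq\mathcal C_0\cap\mathcal C_n$.

Under the conditional measure on $\mathcal B_n(x)$, the parts $X_{<0}$, $X_{[0,n)}$ and $X_{\ge n}$ are independent, and the middle part is uniform. As a union of $\mathcal C_0$-atoms, $\Omega$ does not depend on the left part. As a union of $\mathcal C_n$-atoms, it does not depend on the right part. Its conditional probability is therefore a multiple of $4^{-n}$.

By (7), this probability also equals $N/(\lambda^nG_n(x))$, where $1\le N\le4^{4m}$ is the number of atoms in $\Omega$ and $G_n(x)$ is an integer. If $\lambda=3$, then $3^n$ divides $N$, which is impossible for large $n$. ∎

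*Proof of Theorem 5.* If $\Gamma$ were bounded along a subsequence, Lemmas 6–8 applied to the minimizing mappings would give $\alpha\in\{0,1,2\}$. ∎

**Corollary 9.** *For every $k$ and every power of two $b\le 4^k$, we have $\Gamma(k,b)=0$ if and only if $b\in\{1,2^k,4^k\}$.*

*Proof.* For these three values, report zero, one or two bits of each base. Conversely, suppose $f$ is balanced and $C_f=(\log b)/k$. For $k$-mers $w_1,\dots,w_t$, the mapping $w_1\cdots w_t\mapsto(f(w_1),\dots,f(w_t))$ is balanced, with window $tk$ and $b^t$ levels. Its readout is a function of the readout of $f$. So $\Gamma(tk,b^t)=0$ for all $t$, and Theorem 5 gives $(\log b)/k\in\{0,1,2\}$. ∎

**Remark 10.** Corollary 9 also has a short algebraic proof. The readouts form a mixing sofic shift, so $2^{C_f}$ is a Perron number [7]: an algebraic integer strictly larger in modulus than its other conjugates. All conjugates of $b^{1/k}$ have the same modulus, so $b^{1/k}$ is a Perron number only if it is an integer.

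## 6 Conclusion

On the worst balanced pore, coding on disjoint windows is optimal up to polylogarithmically many bits per window, and it is exactly optimal for only three values of $b$. Two gaps remain. First, we have placed $\max_b\Gamma(k,b)$ only between $\Omega(\log k)$ and $O((\log k\log^*k)^2)$. Second, Theorem 5 uses compactness and gives no rate of growth. In particular, we do not know whether the gain has order $\log k$ when $(\log b)/k$ tends to a non-integer.
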